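\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{Complexity of ERM in Vector-valued Prediction:\\ A Short Proof of the Tight Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Empirical Risk Minimization (ERM) for vector-valued linear prediction, where a $k\times m$ matrix from a unit Frobenius ball is evaluated through a convex Lipschitz loss. \citet{sk} proved that an ERM trained on $n$ examples can have excess risk $\widetilde\Omega(\sqrt{k/n})$. First, we give a one-page proof of their theorem, whose only tool is a comparison of the volumes of two balls. The simplification comes from letting many examples share the same identifying tag. It also removes the logarithmic factor, so that the bound matches the upper bound of \citet{maurer} up to a constant. Second, we show that a small change to the proof gives the original $\widetilde\Omega(\sqrt{k/n})$ bound even when the ball is centered at the origin.
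\end{abstract}

\section{Introduction}

Multiclass classifiers, multi-output regression models and the layers of a neural network all begin by multiplying their input by a matrix. A basic model for such rules is vector-valued prediction (VVP), which concerns the functions
\[
    x~\mapsto~\ell(Wx),
\]
where $\ell:\R^k\to\R$ is a fixed convex Lipschitz loss and $W\in\R^{k\times m}$ lies within Frobenius distance $1$ of a reference matrix $W_0$. With a single output, every empirical risk minimizer (ERM) reaches excess risk $\epsilon$ after $O(1/\epsilon^2)$ examples \citep{bm}. With $k$ outputs, $O(k/\epsilon^2)$ examples are enough \citep{maurer}.

\citet{ms} discovered that some dependence on $k$ is unavoidable, and \citet{sk} then proved a nearly matching lower bound of $\widetilde\Omega(k/\epsilon^2)$. Their proof is the only one we are aware of. It uses two exponentially large families of nearly orthogonal vectors, a loss made of nested maxima that is evaluated in three cases, and a separate, lossy argument for $k=O(\log n)$, where $n$ is the sample size. In this paper we show that most of this can be dispensed with.

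\subsection{Our contributions}

We obtain the following results.

\begin{enumerate}[label=(\roman*)]
\item We give a short, self-contained proof of the ERM lower bound of \citet[Theorem~1]{sk}. It yields excess risk $\Omega(\min\{1,\sqrt{k/n}\})$ with probability one, for all $k$ and $n$ and with no logarithmic loss (\cref{thm:main}). The sample complexity of ERM is therefore $\Theta(k/\epsilon^2)$.

\item We show that their bound already holds with $W_0=0$, and that even then nothing is lost beyond a constant when $k\log k=O(n)$ (\cref{thm:zero}). This extension is not needed for (i).
\end{enumerate}

Both results rest on one observation. In the earlier constructions, the prediction $Wx$ carries a tag telling the loss which example it is looking at. With many more than $k$ examples, all these tags have to be packed into $k$ dimensions. But when the examples are split into blocks and the prediction also carries the labels of the current block, the loss only needs the \emph{position of the example within its block}. All blocks can then use the same $O(k)$ tags, and standard basis vectors will do.

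\subsection{Additional related work}

\paragraph{Upper bounds for VVPs.}
The vector-contraction inequality of \citet{maurer} bounds the expected excess risk of every ERM by $O(\sqrt{k/n})$; see \citet[Theorem~3]{sk} for the derivation. For $W_0=0$, \citet{ms} showed that $(1/\epsilon)^{O(1/\epsilon^2)}$ examples suffice however large $k$ is. We use these results only to discuss tightness.

\paragraph{Lower bounds for VVPs.}
Our construction keeps two ideas from earlier lower bounds. Encoding both an index and a labeling in $Wx$, so that the loss can look up the right label, is due to \citet{ms}. Splitting the examples into $\Theta(1/\epsilon^2)$ blocks, and storing a codeword for the labels of each block in one column of $W$, is due to \citet{sk}. For $W_0=0$, \citet{ms} also proved a fat-shattering lower bound of $\exp(\Omega(1/\epsilon^2))$, with exponentially many outputs and a Lipschitz loss that is not required to be convex.

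\paragraph{Stochastic convex optimization.}
That ERM can fail on a learnable convex problem was shown by \citet{ssss}, and \citet{feldman} obtained such a failure in dimension linear in $n$. Our loss has the form he introduced, a thresholded maximum of inner products with well-separated unit vectors. Restricting this maximum to the codewords whose message has its $i$th bit set is also his idea; see \citet{bl} for a recent exposition and application. \citet{sk} additionally give a conversion from stochastic convex optimization to VVP, which we do not discuss.

\section{Problem Setup and Basic Definitions}

\paragraph{Notation.}
We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Standard basis vectors are denoted by $e_i$, the $d\times d$ identity matrix by $I_d$, the concatenation of two vectors by $(a,b)$, and the indicator of a condition by $\ind[\cdot]$.

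\paragraph{Vector-valued prediction.}
A $k\times m$ \emph{instance} consists of a reference matrix $W_0\in\R^{k\times m}$, a convex $1$-Lipschitz loss $\ell:\R^k\to\R$, and a distribution $\D$ on the unit ball of $\R^m$. A matrix $W$ is \emph{feasible} if $\|W-W_0\|_F\le1$. Its population risk, and its empirical risk on a sample $S=(x_1,\dots,x_n)\sim\D^n$, are
\[
    L(W)=\E_{x\sim\D}[\ell(Wx)],
    \qquad
    \widehat L(W)=\frac1n\sum_{t=1}^n\ell(Wx_t).
\]
An \emph{ERM} is any minimizer of $\widehat L$ over the feasible matrices, and $W^*$ denotes a minimizer of $L$ over the same set.

\paragraph{Padding.}
An instance can be enlarged by appending zeros to $W_0$ and to the examples, and letting $\ell$ ignore the new coordinates. Losses then depend only on the original block of $W$, and this block ranges over the original feasible set. It is therefore enough to construct instances with \emph{at most} the required numbers of rows and columns.

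\section{A Tight Lower Bound for ERM in Convex Vector-Valued Prediction}
\label{sec:main}

This section proves the following form of the theorem of \citet{sk}.

\begin{theorem}\label{thm:main}
For all integers $k,n\ge1$ there is a $k\times 3n$ instance in which, with probability one over $S\sim\D^n$, some ERM $\widehat W$ satisfies
\[
    L(\widehat W)-L(W^*)\ \ge\ \frac1{128}\min\Big\{1,\sqrt{k/n}\Big\}.
\]
\end{theorem}

The truncation at a constant, which is implicit in the original statement, is necessary because $L$ is $1$-Lipschitz on a set of diameter $2$. The theorem will follow from a shattering lemma, which says that a feasible matrix can switch the loss on and off at will on a large set of examples.

\begin{lemma}\label{lem:shatter}
Let $k,q\ge1$ be integers, $d=\lceil k/4\rceil$, $\gamma=1/\sqrt q$ and $m\ge d+q$. There are a matrix $W_0\in\R^{k\times m}$, a convex $1$-Lipschitz loss $\ell:\R^k\to[0,\infty)$ and a set $X$ of $dq$ unit vectors in $\R^m$ such that, for every $Y\subseteq X$, some feasible matrix $W_Y$ satisfies
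\[
    \ell(W_Yx)=\frac{\gamma}{16}\,\ind[x\in Y]\qquad\text{for all }x\in X.
\]
\end{lemma}

Here is the idea. We arrange the examples in $q$ blocks of size $d$, so that $Y$ becomes a list of subsets $A_1,\dots,A_q$ of $[d]$. The $i$th example of block $j$ is, up to scaling, the vector $(e_i,e_j)$. A block-diagonal matrix copies the tag $e_i$ and replaces $e_j$ by a codeword for $A_j$. The loss is then presented with a pair $(i,A)$ and has to answer whether $i\in A$, a question that does not depend on the block or on the number of blocks. The possible pairs are well-separated points on one sphere, so a single threshold cuts each of them off from all the others.

The codewords come from the textbook volume bound for packings \citep[see, e.g.,][Section~4.2]{vershynin}. Its short proof is included in \cref{app:proofs}.

\begin{lemma}\label{lem:pack}
For every integer $s\ge1$ there are $2^s$ unit vectors in $\R^{s+1}$ whose pairwise inner products are at most $7/8$.
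\end{lemma}

\begin{proof}[Proof of \cref{lem:shatter}]
If $k\le4$ then $d=1$ and one row suffices: take $X=\{e_1,\dots,e_q\}$, $W_0=0$, $\ell(z)=\max\{0,z\}$ and $W_Y=\frac\gamma{16}\sum_{x\in Y}x^\top$. So let $k\ge5$. Then $2d+1\le(k+5)/2\le k$, and we work with $2d+1$ rows and $d+q$ columns.

\emph{The loss.} Apply \cref{lem:pack} with $s=d$, and index the resulting vectors $v_A$ by the subsets $A\subseteq[d]$. For $i\in[d]$ and $A\subseteq[d]$, define the unit vector
\[
    p_{i,A}=\tfrac1{\sqrt2}(e_i,v_A)\in\R^{d}\times\R^{d+1}.
\]
Two distinct pairs differ in $i$ or in $A$, so their vectors have inner product at most $\frac12(1+\frac78)=\frac{15}{16}$. Let
\begin{equation}\label{eq:loss}
    \ell(z)=\max\Big\{0,\ \max_{(i,A):\,i\in A}\ip{p_{i,A}}{z}-\tfrac{15}{16}\gamma\Big\}.
\end{equation}
This function is nonnegative, and it is convex and $1$-Lipschitz because it is a maximum of $1$-Lipschitz affine functions. At $z=\gamma p_{i,A}$, every term indexed by a pair other than $(i,A)$ is at most $0$. The term indexed by $(i,A)$ is present exactly when $i\in A$, and then equals $\gamma/16$. Hence
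\begin{equation}\label{eq:lookup}
    \ell(\gamma p_{i,A})=\frac\gamma{16}\,\ind[i\in A].
\end{equation}

\emph{The examples and the matrices.} Let $X$ consist of the vectors $x_{i,j}=\frac1{\sqrt2}(e_i,e_j)\in\R^d\times\R^q$ for $i\in[d]$ and $j\in[q]$. Given $Y\subseteq X$, put $A_j=\{i:x_{i,j}\in Y\}$, let $V_Y$ be the matrix with columns $v_{A_1},\dots,v_{A_q}$, and set
\[
    W_0=\gamma\begin{pmatrix}I_d&0\\0&0\end{pmatrix},
    \qquad
    W_Y=\gamma\begin{pmatrix}I_d&0\\0&V_Y\end{pmatrix}.
\]
Then $\|W_Y-W_0\|_F^2=\gamma^2q=1$ and $W_Yx_{i,j}=\gamma p_{i,A_j}$, so \eqref{eq:lookup} gives the claim.
\end{proof}

To obtain a bad ERM, we switch the loss on at the examples that were not sampled.

\begin{proof}[Proof of \cref{thm:main}]
By padding, we may assume $k\le n$. Let $d=\lceil k/4\rceil$ and $q=\lceil2n/d\rceil$. Since $1\le d\le n$,
\[
    dq\ge2n,\qquad d+q\le3n,\qquad q\le 3n/d\le12n/k.
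\]
Apply \cref{lem:shatter} with $m=3n$, and let $\D$ be uniform on $X$. Given any sample $S\in X^n$, let $Y$ be the set of points of $X$ that do not occur in $S$, so that $|Y|\ge|X|/2$. We have $\widehat L(W_Y)=0$ and $L(W_\emptyset)=0$. As $\ell\ge0$, it follows that $W_Y$ is an ERM and that $L(W^*)=0$. Therefore
\[
    L(W_Y)-L(W^*)=\frac\gamma{16}\cdot\frac{|Y|}{|X|}\ \ge\ \frac{\gamma}{32}\ \ge\ \frac1{32}\sqrt{\frac k{12n}}\ \ge\ \frac1{128}\sqrt{\frac kn}.\qedhere
\]
\end{proof}

\section{Removing the Reference Matrix}
\label{sec:zero}

The reference matrix above is already small, with spectral norm at most $\gamma\le1$. Our second result eliminates it.

\begin{theorem}\label{thm:zero}
For all integers $1\le k\le n$ there is a $k\times3n$ instance with $W_0=0$ in which, with probability one over $S\sim\D^n$, some ERM $\widehat W$ satisfies
\[
    L(\widehat W)-L(W^*)\ \ge\ \frac1{32\sqrt{12n/k+\log_2(2k)}}.
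\]
\end{theorem}

This bound is always $\widetilde\Omega(\sqrt{k/n})$, and it is $\Omega(\sqrt{k/n})$ when $k\log k=O(n)$. Some loss at $k=n$ is unavoidable, since for $W_0=0$ the upper bound of \citet{ms} forces the excess risk to vanish as $n$ grows, uniformly in $k$.

The only job of $W_0$ in \cref{sec:main} was to supply the block $I_d$, which copies the tag, without charging it to the Frobenius norm. If the $d$ tags are placed in $O(\log d)$ dimensions, the learned matrix can afford this block itself.

\begin{proof}[Proof of \cref{thm:zero}]
Choose $d$ and $q$ as in the proof of \cref{thm:main}. If $k\le4$, the instance there has $W_0=0$ and excess risk at least $1/(32\sqrt{12n/k})$, as required. Otherwise $d\ge2$, and we put $r=\lceil\log_2d\rceil+1$. Then $r\le d$ because $d\le2^{d-1}$, and $r\le\log_2(4d)\le\log_2(2k)$. \Cref{lem:pack} with $s=r-1$ gives unit vectors $t_1,\dots,t_d\in\R^r$ with pairwise inner products at most $7/8$. Repeat the construction of \cref{lem:shatter} with
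\[
    \gamma=\frac1{\sqrt{q+r}},\qquad
    p_{i,A}=\tfrac1{\sqrt2}(t_i,v_A),\qquad
    x_{i,j}=\tfrac1{\sqrt2}(t_i,e_j),\qquad
    W_Y=\gamma\begin{pmatrix}I_r&0\\0&V_Y\end{pmatrix}.
\]
Since $r\le d$, no additional rows or columns are needed. The unit vectors $p_{i,A}$ still have pairwise inner products at most $15/16$, so the loss \eqref{eq:loss} still satisfies \eqref{eq:lookup}, and again $W_Yx_{i,j}=\gamma p_{i,A_j}$. Now, however, $\|W_Y\|_F^2=\gamma^2(r+q)=1$, so every $W_Y$ is feasible for $W_0=0$. With $\D$ uniform on the $dq\ge2n$ examples and $Y$ the set of unsampled ones, $W_Y$ is, as before, an ERM with excess risk at least $\gamma/32$. Finally, $q+r\le12n/k+\log_2(2k)$.
\end{proof}

\appendix

\section{Deferred Proof from Section~\ref{sec:main}}
\label{app:proofs}

\begin{proof}[Proof of \cref{lem:pack}]
A ball of radius $1/2$ in $\R^s$ has $2^{-s}$ times the volume of the unit ball, so fewer than $2^s$ such balls cannot cover the unit ball. We can therefore pick $2^s$ points of the unit ball one after another, each at distance at least $1/2$ from the earlier ones. Replace each point $u$ by the unit vector $(u,\sqrt{1-\|u\|^2})\in\R^{s+1}$. This does not decrease distances, so any two of the resulting vectors satisfy $\ip{v}{v'}=1-\frac12\|v-v'\|^2\le\frac78$.
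\end{proof}

\end{document}
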